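# Separating interactions from an unmeasured environment in the saturated pairwise interaction Gibbs point process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mapped individuals may be clustered or segregated because they interact, or because their habitat varies in ways that nobody has measured. We show that the two causes can be separated in the unmarked, planar, saturated pairwise interaction Gibbs point process. Each species has its own unknown intensity function, subject only to an averaged bound on its size and on that of its reciprocal. The saturation parameter and the potentials are known. The potentials are smooth functions or steps, and are integrable except possibly at short range within a species. Every interaction coefficient can then be estimated from one pattern in a window of area $n$. The minimax error is $n^{-1/7+o(1)}$ for a smooth potential and $n^{-1/4+o(1)}$ for a step. The upper bound for smooth potentials rests on the sharp local smoothing estimate for the wave equation. Saturation is essential: without it, the coefficient of an exponential potential has no uniformly consistent estimator.

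## 1. Introduction

Point processes are standard models for mapped individuals in forestry and plant ecology. When several species are mapped, a central aim is to learn which of them compete and which facilitate one another. The obstacle is that habitat also produces spatial pattern, and much of it goes unmeasured. Bartlett (1964) showed that a cluster process can have exactly the same law as a Poisson process in a random environment. Ecologists are accordingly warned against reading interactions off co-occurrence (Blanchet et al., 2020).

Two kinds of model are used for large communities. Log-Gaussian Cox processes attribute all associations to latent fields (Waagepetersen et al., 2016). Gibbs processes attribute them to interactions and measured covariates. Building on Geyer (1999) and Rajala et al. (2018), Flint et al. (2022) introduced a Gibbs model with smooth potentials in which an individual responds only to its $N$ most influential neighbours of each species. They note that some of the associations they find on Barro Colorado Island may reflect unmeasured covariates.

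Existing methods restrict the environment. Logistic regression and its penalised versions take the log-intensity to be linear in observed covariates (Baddeley et al., 2014; Ba and Coeurjolly, 2020). Berthelsen and Møller (2008) and Vihrs et al. (2020) place a prior on a latent intensity. The closest work is that of Jensen et al. (2025), who eliminate an unspecified factor by conditioning, provided that it is common to all species. This does not cover species that respond differently to a hidden variable.

Our aim is to decide whether the interactions can be learnt when every species has its own unknown environment, with no smoothness or stationarity. For the unmarked model with known $N$ and known potentials satisfying hypothesis (H) below, they can. We also find the best possible exponent for every coefficient, within or between species and at short or medium range. It is $1/7$ for smooth potentials and $1/4$ for steps. The coefficients may have either sign and any bounded size, and no mixing condition is needed.

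The smooth case is the main contribution. Saturation creates a kink in the density wherever several individuals tie for the last of the $N$ places. The environment enters our estimator only through its integrals along circles, and these are more regular than the environment itself. With four individuals in the tie, the theorem of Guth et al. (2020) shows that no environment can imitate the kink. A separate construction shows that no estimator has a better exponent.

Several ingredients are borrowed. Our estimating equation is in the spirit of Fiksel (1988). The step case uses the regularity of circular means, which goes back to Schoenberg (1938). The lower bound matches moments under two priors, as in Lepski et al. (1999). Those priors extend the representation of area interaction by Poisson-distributed holes (Widom and Rowlinson, 1970; Baddeley and van Lieshout, 1995).

Section 2 specifies the model and states the theorem. Section 3 constructs the estimators, and Section 4 proves the lower bound. Five technical lemmas are stated and proved in the supplementary material at the end.

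## 2. Mathematical specification of the model

### 2.1. Notation

Let $n$ be a perfect square. The window $W=[0,\sqrt n)^2$ is divided into $n$ unit squares, called *cells*. An individual is a point of $\mathbb S=W\times\{1,\dots,p\}$, that is, a location and a species. For a finite configuration $\omega$, we write $|\omega|$ for its size and $\omega(A)$ for its number of individuals in $A$. We set
$$f^\omega:=\prod_{w\in\omega}f(w).$$
The unit-rate Poisson process on $\mathbb S$ is denoted by $\Pi$.

Constants $c,C>0$ may change from line to line. They depend on the fixed features of the problem, but never on $n$, the coefficients or the environment. Throughout, $n$ is large.

### 2.2. Potential functions

A *potential* is a function $g(r)=g_0(|r-m|)$, where $m\ge0$ is its *centre* and $g_0:[0,\infty)\to[0,1]$ is non-increasing and tends to zero. It is a *step* if $g_0=\mathbf 1_{[0,v]}$ for some $v$. It is *smooth* if $g_0$ has two bounded continuous derivatives. Let $\mu$ be the measure with $\mu([r,\infty))=g_0(r)$.

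Each unordered pair of species $\{i,k\}$ has a short-range potential $\varphi_{ik}$ with centre $0$, and a medium-range potential $\psi_{ik}$ with centre $m_{ik}>0$. Our standing hypothesis **(H)** has two parts.

**(H1)** Every potential, except possibly the $\varphi_{ii}$, satisfies $\int_0^\infty r\,g_0(r)\,dr<\infty$.

**(H2)** For each potential of the pair $\{i,k\}$ there is $v\in(0,m_{ik})$ such that either $g_0=\mathbf 1_{[0,v]}$, or $g$ is smooth and $g_0'(v)<0$.

### 2.3. Model

Fix a saturation parameter $N\geq1$. Consider an individual $w\in\omega$ located at $x$, a species $k$, and a potential $g$. The *deviation* of a location $y$ from $x$ is $\bigl||x-y|-m\bigr|$. Among the other individuals of species $k$, the $N$ with the smallest deviations form a *list* owned by $w$. If there are fewer than $N$, the list contains them all. Its value is
$$u_g(w,k):=\sum_{y\text{ in the list}}g(|x-y|)=\int\min(N,d_r)\,\mu(dr),\tag{1}$$
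where $d_r$ counts the other individuals of species $k$ with deviation at most $r$.

The model has density with respect to $\Pi$ proportional to
$$\Lambda^\omega e^{U(\omega)},\qquad U(\omega):=\sum_{w=(x,i)\in\omega}\ \sum_{k=1}^p\bigl[\alpha_{ik}u_{\varphi_{ik}}(w,k)+\gamma_{ik}u_{\psi_{ik}}(w,k)\bigr].\tag{2}$$
The symmetric matrices $\alpha,\gamma$ are unknown, with entries in $[-\bar\theta,\bar\theta]$ for some fixed $\bar\theta>0$. When $\log\Lambda$ is linear in observed covariates, (2) is the unmarked model of Flint et al. (2022).

Here the *environment* $\Lambda:\mathbb S\to(0,\infty)$ is an unknown measurable function. For a union of cells $Q$, let $\kappa_Q$ be the supremum of $\max(\Lambda,1/\Lambda)$ over $Q$ and over species. We assume only that $\Lambda$ belongs to
$$\mathcal E_n(B):=\Bigl\{\Lambda:\ \frac1n\sum_{\text{cells }a}\kappa_a^{10}\le B\Bigr\},\qquad B>1.$$
For a single coefficient $\theta$, the minimax risk based on one observed pattern is
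$$\mathcal R_n:=\inf_{\hat\theta}\ \sup_{\alpha,\gamma,\ \Lambda\in\mathcal E_n(B)}\mathbb E|\hat\theta-\theta|.$$

**Theorem 1.** *Assume (H), $N<\infty$ and $B>1$. Let $\theta$ be any one of the coefficients $\alpha_{ik},\gamma_{ik}$. Put $\nu=1/7$ if its potential is smooth, and $\nu=1/4$ if it is a step. For every $\epsilon>0$ and all large $n$,*
$$n^{-\nu-\epsilon}\le\mathcal R_n\le n^{-\nu+\epsilon}.$$
*The lower bound persists if $\Lambda$ must also take values in $[\Lambda_0,1]$, for a sufficiently small constant $\Lambda_0>0$ depending on $\epsilon$.*

### 2.4. Some cases of interest

The exponential, square bump and normal potentials of Flint et al. (2022) are smooth, and their other two potentials are steps. All five satisfy (H2) when the radii obey $0<R^{\mathrm S}\le R^{\mathrm M}<R^{\mathrm L}$. The square bump decays like $r^{-2}$, so (H1) allows it within species only.

The upper bound also covers random environments, by conditioning. Suppose that each $\log\Lambda(\cdot,i)$ is a stationary Gaussian field with continuous paths. Then $\mathbb E\kappa_a^{10}<\infty$ by Fernique's theorem, so $\Lambda\in\mathcal E_n(B)$ with probability at least $1-C/B$. Our estimators do not use $B$. Their error is therefore $O_P(n^{-\nu+\epsilon})$, whatever the covariances within and between the fields.

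## 3. Inference

From now on, $\theta$ is the coefficient of a potential $g$ of the pair $\{i,k\}$, possibly with $i=k$. Let $m$ be the centre of $g$, and $m'$ the centre of the other potential of that pair. Take $v$ from (H2) and set $R:=m+v$.

### 3.1. Probes

We search the data for a local arrangement in which the target interaction appears alone. It is described by finitely many distinct sites in the plane.

There are five *free* sites. The origin $o_0$ holds an individual $x$ of species $i$. The sites $o_1,\dots,o_4$ lie on the circle of radius $R$ and hold individuals $y_1,\dots,y_4$ of species $k$. We choose them so that no two are at distance $m_{kk}$. The remaining sites are called *fixed*.

(a) One site holds $N-1$ individuals of species $k$. Its distance from the origin lies in $(m,R)$.

(b) One site holds $N$ individuals of species $k$. Its distance $s$ from the origin satisfies $|s-m'|<|R-m'|$ and $|s-m|>v$. Since $v<m_{ik}$, any $s>0$ close to $m'$ will do.

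(c) For each $l\in\{1,\dots,4\}$ and $m''\in\{0,m_{ik},m_{kk}\}$, one site holds $N$ individuals of every species. It lies farther than $R$ from the origin, and very close to $(1+m''/R)o_l$. In each list of $y_l$ with centre $m''$, it then has smaller deviation than any eligible free individual. This can be arranged because the deviations of those free individuals are non-zero.

(d) Take an integer $\ell$ larger than all the centres, such that the previous sites lie within $\ell/10$ of the origin. Within $\ell/10$ of each of $(\pm\ell,0)$ and $(0,\pm\ell)$, one site holds $N$ individuals of every species.

Each fixed site ranges over an open set. By avoiding finitely many lines and ellipses, we can also arrange the following.

(e) Seen from any fixed site, and for any of the centres, the five free sites have distinct deviations.

Surround the sites with disjoint discs of a small radius $\varrho<1$. We take $\varrho$ so small that all these strict inequalities persist as individuals move within their discs, and that $R-3\varrho>m$. In the smooth case we also require $g'<0$ on $[R-3\varrho,R+3\varrho]$.

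Tile $W$, up to a boundary strip, by *blocks*: translates of $[-3\ell,3\ell)^2$ that are unions of cells. A block is a *probe* if it contains exactly the prescribed individuals, each in its translated disc, and no others. In a probe, put
$$r_l:=|x-y_l|,\qquad r_*:=\min(r_1,\dots,r_4).$$
Let $\mathcal F$ be generated by the set of probes and by all individuals except the free individuals of the probes.

**Proposition 1.** *Given $\mathcal F$, the quintuples $(x,y_1,\dots,y_4)$ of the different probes are independent. In a probe $Q$, the quintuple has density*
$$f_0(x)f_1(y_1)\cdots f_4(y_4)\,e^{\theta g(r_*)},\tag{3}$$
*where $f_l$ vanishes off its disc and satisfies $c\kappa_Q^{-2}\le f_l\le C\kappa_Q^2$ on it.*

*Proof.* Let $w$ be a location outside a probe centred at the origin. The nearest of the four points $(\pm\ell,0),(0,\pm\ell)$ is at distance at least $2\ell$ and at most $|w|-\ell/2$ from $w$. By (d), there are thus $N$ fixed individuals of each species with smaller deviation from $w$ than any free individual of the probe, for every centre. So each list involves only free individuals from its owner's block.

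It remains to examine the lists owned within a probe.

- The list of $x$ for species $k$ and potential $g$ consists of the individuals (a) and the nearest $y_l$. Its value is a function of $x$ plus $g(r_*)$.
- The other lists of $x$ contain no free individual, by (b). The lists of the $y_l$ contain none, by (c). Each of their values is a function of one free position.
- For a fixed owner, use the integral in (1). By (e), for each $r$ at most one free individual can alter $d_r$ by moving within its disc. The value is therefore a sum of functions of one free position each.

A probe owns boundedly many lists, so all these functions are bounded. This gives (3) before normalisation, with factors between $c/\kappa_Q$ and $C\kappa_Q$. The normalising constant lies between $c\kappa_Q^{-5}$ and $C\kappa_Q^5$, and we share it equally among the five factors. ∎

### 3.2. Number of probes

**Proposition 2.** *The number $M$ of probes satisfies $\mathbb P(M<cn)\le e^{-cn}$.*

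*Proof.* We have $|U(\omega)|\le C|\omega|$ and $\int\Lambda\le pBn$. Comparing with the empty configuration gives $\mathbb Ee^{|\omega|}\le e^{Cn}$. Hence, for some $C_0$, the event $E:=\{|\omega|\le C_0n\}$ has probability at least $1-e^{-n}$.

Let $Z_Q$ be the quantity in Lemma 1, evaluated on the configuration outside the block $Q$. By (H1), $\sum_QZ_Q\le C|\omega|$. Call $Q$ *favourable* if $\kappa_Q\le C_1$ and $Z_Q\le C_1$. If $C_1$ is large, then on $E$ at least half of the $\bar M\geq cn$ blocks are favourable.

Being favourable depends only on the configuration outside $Q$. By Lemma 1, a favourable block is a probe with conditional probability at least some $c_1\in(0,1)$, given that configuration. Therefore
$$\mathbb P(Q\text{ is a probe},\,M=j+1)\ge c_1\,\mathbb P(Q\text{ is favourable and not a probe},\,M=j).$$
Summing over $Q$ gives
$$(j+1)\,\mathbb P(M=j+1)\ge c_1(\bar M/2-j)\,\mathbb P(M=j,\,E).$$
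For $j<j_0:=\lfloor c_1\bar M/8\rfloor$, it follows that $\mathbb P(M=j)\le e^{-n}+\frac12\mathbb P(M=j+1)$. Iterating yields $\mathbb P(M=j)\le2e^{-n}+2^{j-j_0}$, which we sum over $j\le j_0/2$. ∎

In the rest of this section we work on $\{M\ge cn\}$, and all moments are conditional on $\mathcal F$. By the definition of $\mathcal E_n(B)$ and the Cauchy–Schwarz inequality,
$$\sum_{\text{probes}}\kappa_Q^{10}\le Bn,\qquad\sum_{\text{probes}}\kappa_Q^{-10}\ge\frac{M^2}{Bn}\ge cn.\tag{4}$$
Let $F_l(x,r)$ be the integral of $f_l$, with respect to arc length, along the circle of centre $x$ and radius $r$. For the radii that occur,
$$F_l\le C\kappa_Q^2,\qquad\text{and}\qquad F_l\ge c\kappa_Q^{-2}\ \text{ when }|x-o_0|\le\varrho/4\text{ and }|r-R|\le\varrho/4.\tag{5}$$

### 3.3. Smooth potentials

Let $h=n^{-1/7}$, $\chi=\mathbf 1_{(0,1]}-\mathbf 1_{(-1,0]}$ and $\chi_h=h^{-1}\chi(\cdot/h)$. Define
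$$T_0:=\sum_{\text{probes}}\int\prod_{l=1}^4\chi_h(r_l-r)\,dr,\qquad T_1:=\sum_{\text{probes}}\int\bigl(g(r_*)-g(r)\bigr)\prod_{l=1}^4\chi_h(r_l-r)\,dr.$$
Let $\hat\theta$ be $T_0/T_1$ truncated to $[-\bar\theta,\bar\theta]$, with $\hat\theta=0$ if $T_1=0$.

**Proposition 3.** *If $g$ is smooth, then for every $\epsilon>0$ the unconditional risk of $\hat\theta$ is at most $Cn^{-1/7+\epsilon}$.*

*Proof.* Only values $r\in[R-3\varrho,R+3\varrho]$ contribute. Where the integrands are non-zero, $\Delta:=g(r_*)-g(r)$ is $O(h)$.

*Bias.* We have $(1-\theta\Delta)e^{\theta\Delta}=1+O(h^2)$. By (3), one probe therefore contributes to $\mathbb E(T_0-\theta T_1)$ the amount
$$\iint f_0(x)e^{\theta g(r)}\prod_{l=1}^4\Bigl[\int\chi(s)F_l(x,r+hs)\,ds\Bigr]dx\,dr+O(\kappa_Q^{10}h^2).$$
Since $\int\chi=0$, we may subtract $F_l(x,r)$ inside each bracket. By Lemma 2(ii), each bracket has $L^4(dx\,dr)$ norm at most $C\kappa_Q^2h^{1/2-\epsilon}$. Hölder's inequality and (4) give
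$$|\mathbb E(T_0-\theta T_1)|\le Cnh^{2-4\epsilon}.\tag{6}$$

*Signal.* Substitute $r_l=r+hs_l$ and put $s_*=\min_l s_l$. Then
$$\Delta\, e^{\theta g(r_*)}=hs_*\,g'(r)e^{\theta g(r)}+O(h^2).$$
By Lemma 2(i), we may replace the factors $F_l(x,r+hs_l)$ by $F_l(x,r)$ one at a time. The total cost is $O(\kappa_Q^{10}h^{3/2})$. Writing $s_*=-1+\int_{-1}^1\prod_l\mathbf 1\{s_l>z\}\,dz$, we find
$$\int s_*\prod_{l}\chi(s_l)\,ds=\int_{-1}^1(1-|z|)^4dz=\frac25.$$
Consequently
$$\mathbb ET_1=\frac{2h}5\sum_{\text{probes}}\iint g'(r)\,f_0(x)e^{\theta g(r)}\prod_lF_l(x,r)\,dx\,dr+O(nh^{3/2}).\tag{7}$$
Since $g'\le-c$, relations (4) and (5) give $\mathbb ET_1\le-cnh$.

*Variance.* A summand of $T_0$ is at most $2h^{-3}$ in absolute value. It vanishes unless $|r_l-r_1|\le2h$ for all $l$, an event of probability at most $C\kappa_Q^{10}h^3$. A summand of $T_1$ has a further factor $O(h)$. By independence,
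$$\operatorname{Var}T_0\le Cnh^{-3},\qquad\operatorname{Var}T_1\le Cnh^{-1}.$$

By Chebyshev's inequality, $|T_1|\ge cnh$ except with probability $C/(nh^3)$. Hence
$$\mathbb E|\hat\theta-\theta|\le C\,\frac{\mathbb E|T_0-\theta T_1|}{nh}+\frac C{nh^3}\le C\bigl(h^{1-4\epsilon}+n^{-1/2}h^{-5/2}+n^{-4/7}\bigr).$$
This is at most $Cn^{-1/7+\epsilon}$, and Proposition 2 removes the conditioning. ∎

### 3.4. Step potentials

Now let $h=n^{-1/2}$. Among the probes with $r_2,r_3,r_4>R$, let $T_-$ count those with $R-h<r_1\le R$, and let $T_+$ count those with $R<r_1\le R+h$. Let $\hat\theta$ be $\log(T_-/T_+)$ truncated to $[-\bar\theta,\bar\theta]$, with $\hat\theta=0$ if $T_+=0$.

**Proposition 4.** *If $g$ is a step, the unconditional risk of $\hat\theta$ is at most $Cn^{-1/4}$.*

*Proof.* Put $\bar f(x)=f_0(x)\prod_{l\ge2}\int_R^\infty F_l(x,r)\,dr$. One probe contributes to $\mathbb E(T_--e^\theta T_+)$ the amount
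$$e^\theta\int\bar f(x)\int_0^h\bigl[F_1(x,R+s-h)-F_1(x,R+s)\bigr]ds\,dx.$$
This is $O(\kappa_Q^{10}h^{3/2})$ by Lemma 2(i). By (4) and (5), $\mathbb ET_+\ge cnh$ and $\operatorname{Var}T_\pm\le Cnh$. The truncated logarithm is Lipschitz, so the last step of the previous proof gives the bound $C(h^{1/2}+(nh)^{-1/2})$. ∎

Propositions 3 and 4 prove the upper bound in Theorem 1.

### 3.5. Inference of the potential shape

The probes depend on the potentials only through their centres, and they exist for every $v\in(0,m_{ik})$. The condition $g'<0$ served only to bound (7) away from zero. Take $h=n^{-1/7}$, and define $T_2$ in the same way as $T_1$, with $r_*-r$ in place of $g(r_*)-g(r)$. The ratio $T_0/T_2$ does not use the shape of any potential.

**Corollary 1.** *Assume (H) and let $g$ be smooth. Fix any $v\in(0,m_{ik})$ and any sufficiently small $\varrho$. The distance from $T_0/T_2$ to the interval $\{\theta g'(r):|r-m-v|\le3\varrho\}$ tends to zero in probability, uniformly over the coefficients and over $\mathcal E_n(B)$.*

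*Proof.* The mean of $T_2$ is given by (7) without the factor $g'$, so it is at least $cnh$. By (6), the mean of $T_0$ is given by (7) with $\theta g'$ in place of $g'$. The ratio of the means is thus a weighted average of $\theta g'$, up to $O(h^{1/2})$. Both standard deviations are $o(nh)$. ∎

In a model without medium-range terms, the $m_{ik}$ can be chosen freely. The whole function $\alpha_{ik}\varphi_{ik}$ is then identified whenever $\varphi_{ik}$ is smooth.

## 4. Limits of inference

### 4.1. Imitating an interaction by an environment

Fix $\eta\in(0,1/40)$. Put $\beta=5/2$ if $g$ is smooth and $\beta=1$ if it is a step. Set
$$t=n^\nu,\quad\delta=n^{-7\eta}/t,\quad h=1/\lceil n^\eta\rceil,\quad L=4\sqrt{\log n},\quad J=\lceil5/\eta\rceil,\quad K=\lceil600\log n\rceil.$$
Note that $t^{2+2\beta}=n$. Choose a constant $\sigma\in(0,1)$ so small that $b(\sigma)^K\le n^\eta$, where $b$ is the function in Lemma 4.

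Suppose that $\theta=\delta$ and that all other coefficients vanish. Let $\omega_*$ consist of the individuals of species $i$ or $k$. Each of them owns one list with coefficient $\theta$, and (1) gives
$$U=\delta Ng_0(0)|\omega_*|-\delta G,\qquad G:=\sum_{w\in\omega_*}\int\bigl(N-d_r(w)\bigr)^+\mu(dr).\tag{8}$$
For a cell $a$, let $G_a$ be the part of $G$ with $w\in a$ and $r\le L$, multiplied by $\mathbf 1\{\omega(a)\le\log^2n\}$. Thus $0\le G_a\le N\log^2n$. The *neighbours* of $a$ are the cells within distance $2L$ of it, including $a$ itself.

A *mixture* is a function
$$A(\omega)=\int f^\omega\,\lambda(df),$$
where $\lambda$ is a finite signed measure on a measurable family of functions $f:\mathbb S\to[\sigma,1]$. Its *mass* is the total variation of $\lambda$, and $|A|$ never exceeds the mass. If the functions of two mixtures differ from one on disjoint sets, their product is a mixture and the masses multiply.

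We call a law *moderate* if its Papangelou conditional intensity lies in $[1/2,2]$. Its correlation functions of order $j$ are then at most $2^j$.

**Proposition 5.** *For each cell $a$ there is a mixture $A_a$ of mass at most $n^{5\eta}t$, whose functions equal one outside the neighbours of $a$, such that $Y_a:=G_a-A_a$ satisfies*
$$\mathbb EY_a^2\le n^{5\eta}t^{-2\beta}$$
*under every moderate law.*

*Proof.* Cut $a$ into squares $q$ of side $h$, and cut $[0,L]$ into $\lceil L/h\rceil$ intervals $I$ of length at most $h$. Fix $q$, $I$ and the species $i'$ of the owner. Let $k'$ be the species in its list, and let $r_I$ be the left endpoint of $I$.

Write $\Delta(y)$ for the deviation of $y$ from the centre of $q$. Let $S\subset\mathbb S$ consist of the points located in $q$ or satisfying $|\Delta-r_I|\le2h$. Let $D$ consist of the points of species $k'$ outside $S$ with $\Delta<r_I$. For an owner in $q$ and $r\in I$, we have $d_r=\omega(D)+d_r'$, where $d_r'$ counts only individuals in $S$.

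There are constants $c_{e,j}$ such that
$$(N-e-d)^+=\sum_{j=0}^Jc_{e,j}\,d(d-1)\cdots(d-j+1)$$
for all integers $0\le e<N$ and $0\le d\le J$. If $\omega(S)\le J$, the contribution of $(q,I,i')$ to $G$ is therefore
$$\sum_{e<N}\sum_{j\le J}c_{e,j}\,\mathbf 1\{\omega(D)=e\}\sum_{x,y_1,\dots,y_j}H_j(x,y_1,\dots,y_j),\tag{9}$$
where
$$H_j(x,y_1,\dots,y_j):=\int_I\prod_{l=1}^j\mathbf 1\bigl\{\bigl||x-y_l|-m\bigr|\le r\bigr\}\,\mu(dr).\tag{10}$$
The inner sum in (9) runs over distinct individuals in $S$, with $x$ in $q$ and of species $i'$, and the $y_l$ of species $k'$.

Replace $H_j$ by the approximation $\tilde H_j$ of Lemma 3, keeping $\tilde H_0=H_0$. Then replace the indicator and the inner sum by the mixtures of Lemma 4. Let $A_a$ be the sum of the results over $(q,I,i')$. There are $O(Lh^{-3})$ terms, each of mass at most $n^{\eta+o(1)}t$. This proves the bound on the mass.

Let $E_a$ be the event that $\omega(a)\le\log^2n$, and that $\omega(S)\le J$ and $\omega(D)\le K$ for all $(q,I,i')$. We have $|S|\le CLh$ and $|D|\le32\pi\log n$. The bound on correlation functions gives $\mathbb P(\omega(A)\ge j)\le(2|A|)^j/j!$ for every $A\subset\mathbb S$, and hence $\mathbb P(E_a^c)\le n^{-3}$. Since $|Y_a|\le2n^{5\eta}t$, the event $E_a^c$ contributes at most $n^{-2}$ to $\mathbb EY_a^2$.

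On $E_a$, the mixtures of Lemma 4 are exact. So $Y_a$ is the sum of the expressions (9) with $H_j-\tilde H_j$ in place of $H_j$, and it has $O(Lh^{-3})$ summands in all. The Cauchy–Schwarz inequality, the bound on correlation functions and Lemma 3 give
$$\mathbb EY_a^2\mathbf 1_{E_a}\le CLh^{-3}\sum_{q,I}|q|\,n^{o(1)}t^{-2\beta}\le n^{4\eta+o(1)}t^{-2\beta}.\qquad∎$$

### 4.2. Proof of the lower bound

Write $\sum_aA_a=A^+-A^-$, using the positive and negative parts of the measures of the $A_a$. Let $\lambda^\pm$ be the resulting positive measures. Define laws $P_0$ and $P_1$ by
$$\frac{dP_0}{d\Pi}\propto e^{\delta A^-},\qquad\frac{dP_1}{d\Pi}\propto e^{\delta A^+-\delta G}.$$

*Step 1: both laws arise from the model with a random environment.* Let $\Phi$ be a Poisson process of functions with intensity $\delta\lambda^+$. Then $\mathbb E\prod_{f\in\Phi}f^\omega$ is proportional to $e^{\delta A^+(\omega)}$. Reweight the independent pair $(\Phi,\omega)$, where $\omega\sim\Pi$, by
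$$e^{-\delta G(\omega)}\prod_{f\in\Phi}f^\omega.$$
The marginal law of $\omega$ becomes $P_1$. By (8), given $\Phi$, the pattern follows (2) with $\theta=\delta$ and all other coefficients zero. The environment is $\prod_{f\in\Phi}f$, multiplied by $e^{-\delta Ng_0(0)}$ for species $i$ and $k$.

Given $\omega$, the process $\Phi$ is Poisson with intensity $\delta f^\omega\lambda^+(df)\le\delta\lambda^+(df)$. The number of its functions that can differ from one on a given cell is thus dominated by a Poisson variable of mean $CL^2n^{-2\eta}\le n^{-\eta}$. Hence
$$\mathbb E\kappa_a^{10}\le e^{10\delta N}\exp\bigl(n^{-\eta}\sigma^{-10}\bigr)\to1.$$
As $\kappa_a\ge1$, Markov's inequality shows that $\Lambda\in\mathcal E_n(B)$ with probability tending to one. With probability tending to one, no cell is affected by more than $J$ functions, and then $\sigma^J/2\le\Lambda\le1$. The same argument with $\lambda^-$ represents $P_0$, with all coefficients zero.

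*Step 2: $P_0$ is close to a truncated version of $P_1$.* Put $Y=\sum_aY_a$. For $s\in[0,1]$, let $\tilde P_s$ have density proportional to $e^{\delta A^--s\delta Y}$. Then $\tilde P_0=P_0$, and $\tilde P_1$ is $P_1$ with $G$ replaced by $\sum_aG_a$.

Up to a constant, the log-density of $\tilde P_s$ is a sum over cells of terms bounded by $3n^{-2\eta}$, each depending only on the neighbours of its cell. Altering the configuration in one cell changes it by at most $n^{-\eta}$. Thus $\tilde P_s$ is moderate, and the influence coefficients of Lemma 5 have row sums $O(L^2n^{-\eta})$. That lemma and Proposition 5 give
$$\delta^2\operatorname{Var}_{\tilde P_s}Y\le C\delta^2L^4\sum_a\mathbb EY_a^2\le CL^4n^{-9\eta}\cdot nt^{-2-2\beta}=CL^4n^{-9\eta}\to0.$$
For every event $E$, we have $\frac d{ds}\tilde P_s(E)=-\delta\operatorname{Cov}_{\tilde P_s}(\mathbf 1_E,Y)$. So $\|P_0-\tilde P_1\|_{\mathrm{TV}}\to0$.

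*Step 3: the truncation is harmless.* Cover $W$ by at most $n$ squares of side $L/2$ contained in it. Let $E$ be the event that each of these holds more than $N$ individuals of every species, and that each cell holds at most $\log^2n$ individuals. On $E$ we have $G=\sum_aG_a$, so the densities of $P_1$ and $\tilde P_1$ are proportional there. It suffices to show that $E$ has probability tending to one under both laws.

Adding an individual raises $G$ by at most $N$, so both laws have conditional intensity at least $1/2$. They therefore dominate a Poisson process of that rate (Georgii and Küneth, 1997). The first condition in $E$ then fails with probability $O(n^{-1}\log^Nn)$.

The second condition holds with probability tending to one under $\tilde P_1$, because that law is moderate. Under $P_1$, Lemma 1 and (8) give
$$\mathbb E\bigl[e^{\omega(a)}\bigm|\omega\text{ outside }a\bigr]\le Ce^{C\delta Z_a}.$$
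By (H1), $C\delta Z_a$ is at most a weighted sum of the counts $\omega(a')$, with total weight at most $1/2$. Let $\mathcal M=\max_a\mathbb Ee^{\omega(a)}$, which is finite because $P_1$ has a bounded density. Hölder's inequality gives $\mathcal M\le C\mathcal M^{1/2}$, so $\mathcal M\le C$. The second condition thus fails with probability at most $Cne^{-\log^2n}$.

*Step 4: conclusion.* We have shown that $\|P_0-P_1\|_{\mathrm{TV}}\to0$. For any estimator, therefore,
$$P_0(\hat\theta\ge\delta/2)+P_1(\hat\theta<\delta/2)\ge1-o(1).$$
By Step 1, each term is at most $2/\delta$ times the maximal risk of $\hat\theta$, plus $o(1)$. Hence $\mathcal R_n\ge(1/4-o(1))\,n^{-\nu-7\eta}$. Taking $\eta<\epsilon/7$ and $\Lambda_0=\sigma^J/2$ completes the proof of Theorem 1. ∎

### 4.3. The unsaturated model

The following contrast shows that finiteness of $N$ is needed. It is a direct use of the classical Gaussian linearisation of a pair interaction (Hubbard, 1959), and we claim no novelty for it.

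**Proposition 6.** *Let $p=1$, $N=\infty$, $\gamma=0$ and $\alpha\in[-\bar\theta,0]$, and let $\varphi$ be the exponential potential. For every $B>1$, the minimax risk for $\alpha$ is bounded away from zero.*

*Proof.* Let $X$ be a centred continuous Gaussian field with covariance $2\delta\varphi(|x-y|)$, where $\delta>0$ is now a constant. Reweight the independent pair $(X,\omega)$, where $\omega\sim\Pi$, by
$$\exp\Bigl(\sum_{x\in\omega}X(x)-\delta\sum_{x,y\in\omega}\varphi(|x-y|)\Bigr).$$
The marginal law of $\omega$ remains $\Pi$. Given $X$, the pattern follows (2) with $\alpha=-\delta$ and $\Lambda=e^{X-\delta}$. Given $\omega$, the field keeps its covariance and has mean $2\delta\sum_{y\in\omega}\varphi(|\cdot-y|)$.

By Fernique's theorem and the Poisson exponential formula, $\mathbb E\kappa_a^{10}\to1$ as $\delta\to0$, uniformly in $n$ and $a$. For a small fixed $\delta$, we thus have $\Lambda\in\mathcal E_n(B)$ with probability at least $3/4$. But $\Pi$ is also the model with $\alpha=0$ and $\Lambda=1$. Arguing as in Step 4, the risk is at least $3\delta/16$. ∎

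## 5. Discussion

Saturation is usually motivated by finite resources, or by the need for a well-defined attractive model. Theorem 1 and Proposition 6 give it a further role. An exponential interaction that can be mistaken for habitat when $N=\infty$ can be told apart from habitat for every finite $N$. Ignorance of the environment still has a price, since no procedure improves on the exponent $1/7$.

The results are asymptotic. Probes are very rare, so our estimators establish what is possible and are not suited to existing forest plots. They also rely on exact locations and on the saturated form of the model being correct. We have not treated marks, an unknown $N$, or non-integrable potentials between species. The last restriction excludes the square bump specification that Flint et al. (2022) used for Barro Colorado Island. The factors $n^{o(1)}$ in Theorem 1 remain undetermined.

## Supplementary material

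### S1. Local bound on the interaction

Let $\Gamma(r)$ be the supremum of $g(s)$ over $s\ge r$ and over all potentials $g$ other than the $\varphi_{ii}$. It is non-increasing, and $\int r\,\Gamma(r)\,dr<\infty$ by (H1). Put $Z_Q(\xi)=\sum_{w\in\xi}\Gamma(\operatorname{dist}(w,Q))$.

**Lemma 1.** *If $\zeta$ lies in $Q$ and $\xi$ lies outside it, then*
$$|U(\xi\cup\zeta)-U(\xi)|\le C\max_{i,k}\bigl(|\alpha_{ik}|+|\gamma_{ik}|\bigr)\,\bigl(|\zeta|+Z_Q(\xi)\bigr).$$

*Proof.* The lists owned by $\zeta$ have total value at most $2pN|\zeta|$. A list owned by $w\in\xi$, with a potential other than $\varphi_{ii}$, gains at most $N\Gamma(\operatorname{dist}(w,Q))$.

For the remaining lists we argue as in Lemma 1 of Flint et al. (2022). Insert the individuals of $\zeta$ one at a time, and divide the plane into six sectors of angle $60^\circ$ at the new individual $z$. Suppose that a conspecific $w$ is not among the $N$ conspecifics nearest to $z$ in its sector. Those $N$ are then at least as close to $w$ as $z$ is, so the value of the list of $w$ does not change. At most $6N$ lists therefore change, each by at most one. ∎

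The sector argument applies only within a species. One member of a rare species can enter the lists of arbitrarily many members of a common one, which is why we assume (H1).

### S2. Integrals along circles

We use the case $p=4$ of Theorem 1.2 of Guth et al. (2020). It states that, for every $\epsilon>0$, a solution of the wave equation on $\mathbb R^2$ with initial data $(u_0,u_1)$ satisfies
$$\|u\|_{L^4(\mathbb R^2\times[1,2])}\le C_\epsilon\bigl(\|u_0\|_{W^{\epsilon,4}}+\|u_1\|_{W^{\epsilon-1,4}}\bigr).\tag{11}$$
By scaling, $[1,2]$ may be replaced by any compact interval in $(0,\infty)$.

**Lemma 2.** *Let $f$ be bounded, measurable and supported in a unit disc. Let $F(x,r)$ be its integral along the circle of centre $x$ and radius $r$. For a compact interval $I\subset(0,\infty)$, any $\epsilon\in(0,1/2)$ and small $|h|$:*

(i) $\sup_{r\in I}\|F(\cdot,r+h)-F(\cdot,r)\|_{L^2(\mathbb R^2)}\le C|h|^{1/2}\|f\|_\infty$;

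(ii) $\|F(\cdot,\cdot+h)-F\|_{L^4(\mathbb R^2\times I)}\le C|h|^{1/2-\epsilon}\|f\|_\infty$.

*Proof.* The map $f\mapsto F(\cdot,r)$ has Fourier multiplier $2\pi rJ_0(r|\xi|)$, where $J_0$ is the Bessel function. For $|\xi|\ge1$, this is $O(|\xi|^{-1/2})$ and its $r$-derivative is $O(|\xi|^{1/2})$. For $|\xi|\le1$, both are bounded. Its increment is therefore $O(|h|^{1/2})$, and (i) follows from Plancherel's theorem.

For (ii), decompose $f$ into a low-frequency part and Littlewood–Paley pieces $f_s$ at frequencies $s=2,4,8,\dots$. The low-frequency part contributes $O(|h|\,\|f\|_4)$. At frequency $s$, write
$$J_0(r|\xi|)=\sum_\pm e^{\pm ir|\xi|}b_\pm(r|\xi|),$$
where $b_\pm$ are symbols of order $-1/2$. On this band, $b_\pm(r|\xi|)$ acts by convolution with a kernel of $L^1$ norm $O(s^{-1/2})$, uniformly in $r$.

By (11), the $L^4$ norm of $e^{\pm ir|\nabla|}f_s$ in $(x,r)$ is at most $Cs^\epsilon\|f\|_4$. The corresponding piece of $F$ thus has $L^4$ norm at most $Cs^{\epsilon-1/2}\|f\|_4$. Differentiating in $r$ multiplies this bound by $Cs$. Finally,
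$$\sum_s\min(1,s|h|)\,s^{\epsilon-1/2}\le C|h|^{1/2-\epsilon}.\qquad∎$$

### S3. Approximation by products

For a kernel $H(x,y_1,\dots,y_j)$, let $\|H\|_\otimes$ be the infimum of the total variation of complex measures $\lambda$ such that
$$H=\int e_0^\tau(x)\prod_le_l^\tau(y_l)\,\lambda(d\tau),$$
with jointly measurable factors bounded by one in modulus. This quantity is subadditive and submultiplicative.

**Lemma 3.** *In the setting of Section 4.1, let $1\le j\le J$ and restrict $x$ to a square of side at most one. There is a real kernel $\tilde H_j$ such that, with $H_j$ as in (10),*
$$\|\tilde H_j\|_\otimes\le n^{o(1)}t,\qquad\sup_x\int_{(\mathbb R^2)^j}|H_j-\tilde H_j|^2\,dy\le n^{o(1)}t^{-2\beta}.$$

*Proof.* Write $z_l=1+\mathrm i\tau_l$. Divide $\mathbb R^j$ into *boxes* $\{\tau:s_l\le|z_l|<2s_l\text{ for all }l\}$, with $s_l\in\{1,2,4,\dots\}$. For each box, put $s=\max_ls_l$ and $T=\prod_ls_l$.

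*Step 1.* We claim that, on a box,
$$\Bigl\|\prod_le^{-z_l|x-y_l|}\Bigr\|_\otimes\le C\min(T^{1/2},s^2).\tag{12}$$
For $z=1+\mathrm i\tau$, the function $k(x)=e^{-z|x|}$ on $\mathbb R^2$ has Fourier transform $2\pi z(z^2+|\xi|^2)^{-3/2}$. Substitute $u=|\xi|^2$ and use $|z^2+u|^2=(u+1-\tau^2)^2+4\tau^2$. This shows that the transform has $L^1$ norm at most $C|z|^{1/2}$. Fourier inversion gives $\|k(x-y)\|_\otimes\le C|z|^{1/2}$, and hence the first bound in (12).

For the second bound, let $|z|<2s$. Split $k=k_1+k_2$ by a smooth frequency cutoff that equals one for $|\xi|\le4s$ and vanishes for $|\xi|\geq8s$. The transform of the high-frequency part $k_2$ has $L^1$ norm at most $C|z|\int_{16s^2}^\infty u^{-3/2}du\le C$. The part $k_1$ is bounded and band-limited, so its derivatives of order $d$ are at most $C(8s)^d$, by Bernstein's inequality.

For $x$ in a square of side $1/s$, the Taylor series of $k_1(x-y)$ in $x$ then gives $\|k_1(x-y)\|_\otimes\le C$. The product in (12) thus has bounded norm on each such square. At most $s^2$ of these squares are needed, which proves (12).

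*Step 2.* Regard $H_j$ as a compactly supported function of $(r_1,\dots,r_j)\in\mathbb R^j$, where $r_l$ stands for $|x-y_l|$. Set
$$\hat H(\tau):=\int e^{\sum_lz_lr_l}H_j\,dr_1\cdots dr_j=\prod_l\frac{e^{z_lm}}{z_l}\int_I\prod_l\bigl(e^{z_lr}-e^{-z_lr}\bigr)\,\mu(dr).$$
Since $e^{jL}=n^{o(1)}$, we have $|\hat H|\le n^{o(1)}\prod_l|z_l|^{-1}$. In the smooth case, $\mu(dr)=-g_0'(r)\,dr$. Integration by parts then improves this bound by the factor
$$\sum_{\varepsilon\in\{\pm1\}^j}(1+|\varepsilon\cdot\tau|)^{-1}.$$
Integrating first in a variable with $s_l=s$, we obtain the following bounds, up to factors $n^{o(1)}$.

| | $\int_{\text{box}}\lvert\hat H\rvert$ | $\int_{\text{box}}\lvert\hat H\rvert^2$ |
|---|---|---|
| smooth | $s^{-1}\log(2s)$ | $(sT)^{-1}$ |
| step | $1$ | $T^{-1}$ |

For a finite union of boxes $\Omega$, define the real kernel
$$\tilde H_j:=(2\pi)^{-j}\int_\Omega\hat H(\tau)\prod_le^{-z_l|x-y_l|}\,d\tau.$$
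Polar coordinates, the inequality $r_l\le e^{2r_l}$ and Plancherel's theorem give
$$\int|H_j-\tilde H_j|^2\,dy\le\int_{\Omega^c}|\hat H|^2\,d\tau.$$

*Step 3.* In the smooth case, let $\Omega$ consist of the boxes with $s\le t^5$ and $\min(T^{1/2},s^2)\le ts$. There are $O(\log^jt)$ boxes with $s\le t^5$. By (12) and the table, $\|\tilde H_j\|_\otimes\le n^{o(1)}t$.

An omitted box with $s\le t^5$ has $s>t$ and $T>t^2s^2$, so $(sT)^{-1}\le t^{-5}$. The sum of $(sT)^{-1}$ over the boxes with $s>t^5$ is $O(t^{-10})$. This proves the lemma with $\beta=5/2$.

In the step case, keep the boxes with $T\le t^2$. The norm is again at most $n^{o(1)}t$. The sum of $T^{-1}$ over the other boxes is $O(t^{-2}\log^jt)$, which gives $\beta=1$. ∎

**Lemma 4.** *Let $S,D\subset\mathbb S$ be measurable, $j\le J$ and $0\le e<N$.*

(i) *Let $H$ be a real kernel on $S^{j+1}$. There is a mixture of mass at most $C\|H\|_\otimes$, with functions equal to one off $S$, that equals the sum of $H$ over tuples of distinct individuals in $S$ whenever $\omega(S)\le J$.*

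(ii) *There is a mixture of mass at most $\sigma^{-N}b(\sigma)^K$, with functions equal to one off $D$, that equals $\mathbf 1\{\omega(D)=e\}$ whenever $\omega(D)\le K$. Here $b(\sigma)\to1$ as $\sigma\to0$.*

*Proof.* For (i), split each factor into the positive and negative parts of its real and imaginary parts. It then suffices to treat $H=e_0\otimes\cdots\otimes e_j$ with $0\le e_l\le1$. Up to sign, the required sum is the coefficient of $v_0\cdots v_j$ in
$$\prod_{w\in\omega\cap S}\Bigl(1-\sum_lv_le_l(w)\Bigr).$$
This polynomial has degree at most $J$. By Lagrange interpolation, the coefficient is a fixed linear combination of its values on a finite grid in $[0,(1-\sigma)/(j+1)]^{j+1}$. Each value has the form $f^\omega$ with $\sigma\le f\le1$.

For (ii), let $b(\sigma)$ be the parameter of the smallest Bernstein ellipse of $[\sigma,1]$ that contains the complex disc $|v|\le\sigma$. It tends to one as $\sigma\to0$. By Bernstein's growth inequality, a polynomial of degree at most $K$ that is bounded by one on $[\sigma,1]$ is bounded by $b(\sigma)^K$ on that disc. By Cauchy's estimate, its coefficient of $v^e$ is at most $\sigma^{-e}b(\sigma)^K$.

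The Hahn–Banach and Riesz theorems represent this coefficient by a signed measure on $[\sigma,1]$ of at most that mass. Apply the representation to $v^{\omega(D)}=f^\omega$, where $f=v$ on $D$ and $f=1$ elsewhere. ∎

### S4. A variance inequality

The last lemma is a standard consequence of Dobrushin's condition; see Wu (2006). For a law on configurations, let $E_a$ and $\operatorname{Var}_a$ denote the expectation and variance given everything outside the cell $a$. Let $c_{aa'}$ be the largest change, in total variation, of the conditional law in $a$ that can be caused by altering the cell $a'\neq a$.

**Lemma 5.** *If $\sum_{a'}c_{aa'}\le1/2$ for all $a$, then every bounded $F$ satisfies $\operatorname{Var}F\le2\sum_a\mathbb E\operatorname{Var}_aF$.*

*Proof.* Let $\operatorname{osc}_aF$ be the largest change in $F$ caused by altering the cell $a$. Then $\operatorname{osc}_a(E_aF)=0$ and, for $a'\neq a$,
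$$\operatorname{osc}_{a'}(E_aF)\le\operatorname{osc}_{a'}F+c_{aa'}\operatorname{osc}_aF.$$
The positive self-adjoint operator $\mathsf P=n^{-1}\sum_aE_a$ therefore multiplies $\sum_a\operatorname{osc}_aF$ by at most $1-1/(2n)$. So $\mathsf P^jF\to\mathbb EF$ uniformly at that geometric rate, and the spectral measure of $F-\mathbb EF$ is supported in $[0,1-1/(2n)]$. Hence
$$\frac{\operatorname{Var}F}{2n}\le\mathbb E\bigl[F(1-\mathsf P)F\bigr]=\frac1n\sum_a\mathbb E\operatorname{Var}_aF.\qquad∎$$
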